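# Symmetric Reweighted Natural Policy Gradient: Faster Parameter Convergence for Independent Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradient (NPG) methods let the players of a game learn independently, each from its own feedback. For zero-sum matrix games with entropy regularization $\tau$, Pattathil, Zhang and Ozdaglar proved last-iterate convergence of the parameters of symmetric optimistic NPG, with the error halving every $O(1/\tau)$ rounds. We reduce this to $\tilde O(\tau^{-2/3})$ rounds, with players that are still symmetric and independent. Our method is NPG in which each player reweights its own past gradients using a volumetric barrier. Its rate is governed by an effective dimension of the cost matrix $Q$, which also gives the bounds $\tilde O(\sqrt{\|Q\|/\tau})$ and $\tilde O(\operatorname{rank}Q)$. For unregularized games, we show that independent learners reach an $\epsilon$-Nash equilibrium in $\tilde O(\epsilon^{-2/3})$ rounds rather than $\tilde O(1/\epsilon)$, even under adversarial feedback errors of order $\epsilon$. The exponent $2/3$ is optimal for deterministic methods and, to our knowledge, had been attained only by centralized ones.

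## 1 Introduction

Policy gradient methods are popular in multi-agent reinforcement learning largely because every agent can run them on its own. An agent needs no model of the game, no access to the other policies, and no coordinator. The basic test case is the zero-sum matrix game with softmax policies, which is nonconvex-nonconcave in the parameters.

Pattathil, Zhang and Ozdaglar (2022), henceforth PZO, observed that the parameters of NPG (Kakade, 2002) can diverge in this game even when the policies converge. They gave a symmetric optimistic variant whose parameters converge linearly. With entropy weight $\tau$, its error halves every $O(1/\tau)$ rounds, which yields an $\epsilon$-Nash equilibrium (NE) in $\tilde O(1/\epsilon)$ rounds. Among worst-case bounds that are polylogarithmic in the number of actions, we know of no better exponents for independent learners.

Centralized algorithms have since moved ahead. Karmarkar, O'Carroll and Sidford (2026) need only $\tilde O(\epsilon^{-2/3})$ matrix-vector products, but they build a model of the game from both players' policies and gradients. In this paper we show that the speed-up does not require this pooling, and that it extends to last-iterate parameter convergence.

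**Contributions.** First, we propose a symmetric reweighted NPG method whose parameter error halves every $\tilde O(d_\tau(Q))$ rounds (Theorem 3.4). The effective dimension $d_\tau(Q)$ is never larger than $\lceil\tau^{-2/3}\rceil$. The guarantee holds with exactly the feedback used by PZO (Proposition 3.5). Second, we obtain $\tilde O(\epsilon^{-2/3})$ rounds for the unregularized game, in the last iterate (Corollary 3.6) and under feedback errors of order $\epsilon$ (Theorem 3.7). Third, in two log-linear settings with $d$ features, we obtain $\tilde O(\min\{d,\tau^{-2/3}\})$ rounds per halving (Corollary 4.1).

### 1.1 Related work

**Independent learning in zero-sum games.** Daskalakis, Deckelbaum and Kim (2011) and Rakhlin and Sridharan (2013) obtained average-iterate rates $\tilde O(1/t)$, and Cai et al. (2025) obtained this rate in the last iterate. The order $1/t$ is optimal for average regret, but that does not limit the accuracy of the current policies. Orabona (2026) proved asymptotic convergence of unregularized optimistic multiplicative weights without assuming a unique equilibrium.

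**Last-iterate convergence with regularization.** Cen, Wei and Chi (2021) proved policy convergence with $O(1/\tau)$ rounds per halving, and PZO built their parameter guarantee on it. Sokota et al. (2023) and Ota et al. (2026) studied non-optimistic updates, and Cen et al. (2023) studied Markov games. None of these improves the global $1/\tau$ dependence.

**Centralized oracle complexity.** Karmarkar, O'Carroll and Sidford (2025, 2026) reached $\tilde O(\epsilon^{-8/9})$ and then $\tilde O(\epsilon^{-2/3})$ products. The latter matches the deterministic lower bound in the revised version of Kornowski and Shamir (2025). Loginov et al. (2026) obtained a gap of $\tilde O(\|Q\|/t^2)$ using cuts in the joint strategy space. We attain both exponents with independent players.

**Notation.** We write $\Delta$ for the simplex in $\mathbb R^n$, $n\ge2$, and $\mathcal H$ for entropy. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\mathrm{sv}_i$ is the $i$-th largest singular value (zero beyond the rank). We set $\|u\|_N^2=u^\top Nu$. Primes mark quantities of player 2. The symbol $O$ hides universal constants, and $\tilde O$ also hides polylogarithmic factors in $n$, $1/\tau$ and, for unregularized games, $1/\epsilon$.

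## 2 Motivation & Background

**Zero-sum matrix games.** Let $Q\in[-1,1]^{n\times n}$ and $\tau\in[0,1]$. Player 1 chooses $g\in\Delta$ to minimize, and player 2 chooses $h\in\Delta$ to maximize,
$$f_\tau(g,h)=g^\top Qh-\tau\mathcal H(g)+\tau\mathcal H(h).$$
Let $\mathrm{Gap}_\tau(g,h)=\max f_\tau(g,\cdot)-\min f_\tau(\cdot,h)$. An $\epsilon$-NE is a pair with $\mathrm{Gap}_0\le\epsilon$.

**Policy parameterization.** The policies are $g=\operatorname{softmax}(\theta)$ and $h=\operatorname{softmax}(\nu)$. For $\tau>0$ the saddle point $(g^\star,h^\star)$ is unique. Following PZO, we target its parameters
$$\theta^\star=-Qh^\star/\tau,\qquad \nu^\star=Q^\top g^\star/\tau .$$

**Feedback.** The players move simultaneously, and neither sees $Q$ or the opponent's policy. Under *gradient feedback*, player 1 sees $Qh_t$ and player 2 sees $-Q^\top g_t$. Under *first-order feedback*, each also sees its own cost $\pm f_\tau(g_t,h_t)$. From this it can compute its *record* of the round:
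$$(q_t,b_t)=\big(Qh_t,\ \tau\mathcal H(h_t)\big),\qquad (q_t',b_t')=\big(-Q^\top g_t,\ \tau\mathcal H(g_t)\big).$$
The two models coincide when $\tau=0$. The feedback has *error* $\xi$ if every entry of every record may be changed adversarially by at most $\xi$.

**NPG as averaging.** The basic update of PZO is $\theta_{t+1}=(1-\eta\tau)\theta_t-\eta q_t$. It makes $-\tau\theta_t$ a geometrically weighted sum of past gradients. Their optimistic version allows $\eta$ of constant order, so old gradients are forgotten over about $1/\tau$ rounds.

We will choose the weights from the data instead. A player can assess a weighted average $(q,b)$ of its records through the lower bound
$$\mathrm{LB}_\sigma(q,b)=\min_{g\in\Delta}\{\langle q,g\rangle+b-\sigma\mathcal H(g)\}.$$
For $\sigma>0$ we will repeatedly use the Gibbs identity
$$\langle q,g\rangle+b-\sigma\mathcal H(g)=\mathrm{LB}_\sigma(q,b)+\sigma\,\mathrm{KL}\big(g\,\|\operatorname{softmax}(-q/\sigma)\big).\tag{1}$$

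**Lemma 2.1.** *Let $(q,b)$ and $(q',b')$ be convex combinations of the two players' records, possibly with different weights. Let $\bar h$ and $\bar g$ be the corresponding combinations of the opponents' policies. For every $\sigma\ge\tau$,*
$$\mathrm{Gap}_\tau(\bar g,\bar h)\le-\mathrm{LB}_\sigma(q,b)-\mathrm{LB}_\sigma(q',b')+4\xi .$$
*If $\tau>0$, then also $\|\bar g-g^\star\|_1^2+\|\bar h-h^\star\|_1^2\le 2\,\mathrm{Gap}_\tau(\bar g,\bar h)/\tau$.*

With exact feedback, $-q/\tau-\theta^\star=Q(h^\star-\bar h)/\tau$. The parameters therefore converge as soon as each player raises its own lower bound to its value of the game. Neither needs to know the other's weights.

## 3 Reweighted NPG for Matrix Games

### 3.1 Effective dimension

For $\tau>0$, let $d_\tau(Q)$ be the least integer $k\ge1$ such that
$$\mathrm{sv}_{k+1}\big(\operatorname{diag}(g)^{1/2}\,Q\,\operatorname{diag}(h)^{1/2}\big)\le\tau k\qquad\text{for all }g,h\in\Delta.\tag{2}$$
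Condition (2) is preserved when $k$ or $\tau$ increases, and when $Q$ is replaced by $-Q^\top$.

**Lemma 3.1.** *For $Q\neq0$, we have $d_\tau(Q)\le\min\big\{\lceil\tau^{-2/3}\rceil,\ \lceil\sqrt{\|Q\|/\tau}\,\rceil,\ \operatorname{rank}Q\big\}$.*

### 3.2 The algorithm

Both players run the following rule on their own records. We state it in the notation of player 1.

**Algorithm 1 (Reweighted NPG).** The inputs are $\tau$ and integers $k,\Lambda$. Set $T=k\Lambda^8$. Play $\theta=0$ once and take the resulting record as the *summary*. Then, for phases $j=0,1,2,\dots$:

1. Set
$$\delta=2^{2-j},\qquad \sigma=\max\Big\{\tau,\frac{\delta}{32\log n}\Big\},\qquad D=\frac\delta\sigma,\qquad \alpha=\frac{2\delta\Lambda^2}{T}.$$
Let $(q_0,b_0)$ be the summary, and let $g_0=\operatorname{softmax}(-q_0/\sigma)$.

2. For $t=1,\dots,T$, let $A_t$ have columns $q_s-q_0$ for $0\le s<t$, and let $w_t=\max_{0\le s<t}g_s$ entrywise. Define
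$$\Sigma_t=\frac{D}{\Lambda T}A_t^\top\operatorname{diag}(w_t)A_t+\delta^2\mathbf 1\mathbf 1^\top+\frac{\delta^2}{\Lambda^3}I,$$
$$B_t(y)=\log\det\big(I+\Sigma_t\operatorname{diag}(y)^{-2}\big)+\frac1{\Lambda^3}\sum_{s<t}\log\Big(1+\frac{TD}{y_s}\Big).$$
Over $g\in\Delta$ and $\ell\in\mathbb R$ with positive *slacks* $y_s=\ell-\langle q_s,g\rangle-b_s$, $s<t$, minimize
$$J_t(g,\ell)=\ell-\sigma\mathcal H(g)+\alpha B_t(y).$$
Let $(g_t,\ell_t)$ be the minimizer, and let $\lambda_t=-\alpha\nabla B_t(y)$ at its slacks. Play
$$\theta_t=-\frac1\sigma\sum_{s<t}\lambda_{t,s}\,q_s$$
and store the record $(q_t,b_t)$.

3. Replace the summary by $\sum_{s<T}\lambda_{T,s}(q_s,b_s)$.

**Lemma 3.2.** *The function $B_t$ is nonnegative, convex, and decreasing in each coordinate. The minimizer of $J_t$ exists and is unique. Moreover, $\lambda_t$ is a probability vector and $g_t=\operatorname{softmax}(\theta_t)$.*

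Thus Algorithm 1 is NPG with the geometric weights replaced by $\lambda_t$.

**Remark 3.3 (Connections to the literature).** Responding to an average of past play is smooth fictitious play (Fudenberg and Levine, 1995). Re-optimizing against all past play appears in saddle-point bundle methods (Lemaréchal et al., 1995), the double oracle method (McMahan et al., 2003) and entropy-regularized boosting (Warmuth et al., 2008). The function $B_t$ is a regularized form of Vaidya's (1996) volumetric barrier. Jézéquel et al. (2022) combined that barrier with logarithmic terms for online learning. From Karmarkar, O'Carroll and Sidford we take two ideas: $Q$ has bounded Frobenius norm in the local entropy geometry, and changes of that geometry can be controlled dyadically. What is new here is that each player's slow movement bounds the *opponent's* barrier, so no shared model is needed.

### 3.3 Convergence guarantees

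**Theorem 3.4.** *There is a universal constant $C_0$ with the following property. Let $0<\tau\le1$, $d_\tau(Q)\le k\le n$ and $\Lambda=\lceil C_0\log(n/\tau)\rceil$. If both players run Algorithm 1 with exact first-order feedback, then every iterate of phase $j$ satisfies*
$$\|\theta_t-\theta^\star\|_\infty^2+\|\nu_t-\nu^\star\|_\infty^2\le 36\,\tau^{-3}\,2^{-j}.$$
*With feedback error $\xi$, the same bound holds in every phase with $2^{2-j}\ge32\xi$.*

The choice $k=\min\{n,\lceil\tau^{-2/3}\rceil\}$ is always valid. With it and exact feedback, the parameter error stays below $\epsilon\in(0,1]$ after
$$O\Big(\tau^{-2/3}\,\log^8\frac n\tau\,\log\frac2{\tau\epsilon}\Big)$$
rounds. The corresponding bound of PZO has leading factor $\tau^{-1}$. Measuring the error in the Euclidean norm only adds a factor $n$ inside the last logarithm.

The proof rests on three facts.

- Because the game is zero-sum, in each round either the lower bounds are already accurate, or some player receives a record with nonpositive slack.
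- Outside a few exceptional rounds, such a record raises that player's value of $\min J_t$ by a fixed amount.
- The same increments bound the movement of the player's policy at every time scale. The opponent's gradients then have only $\tilde O(k)$ significant directions, which keeps its barrier small.

Next, we remove the need to observe the cost.

**Proposition 3.5.** *Under exact gradient feedback, the players can run Algorithm 1 by inserting one extra round after each round. All played parameters, including the inserted ones, satisfy the bound of Theorem 3.4 up to a universal factor.*

We now turn to the game without regularization.

**Corollary 3.6.** *Let $\epsilon\in(0,1]$ and $\tau=\epsilon/(4\log n)$, and take $k=\min\{n,\lceil\tau^{-2/3}\rceil\}$. Under exact gradient feedback, every iterate after the first $\tilde O(\epsilon^{-2/3})$ rounds is an $\epsilon$-NE.*

Each inserted round conveys one scalar through the play. With exact real-valued feedback, one could go further and hide whole vectors in low-order digits. The next result shows that the exponent $2/3$ does not depend on any such encoding. It runs Algorithm 1 with $\tau=0$, followed by a stage in which the players take best responses to each other's trial policies.

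**Theorem 3.7.** *Let $\epsilon\in(0,1]$ and $\sigma_0=\epsilon/(64\log n)$, and suppose the players are given $k$ with $d_{\sigma_0}(Q)\le k\le n$. Under gradient feedback with adversarial error $\xi\le\epsilon/64$, a deterministic, symmetric and independent rule outputs an $\epsilon$-NE after $O(k\log^{10}(n/\epsilon))$ rounds. In particular, $\tilde O(\epsilon^{-2/3})$ rounds always suffice.*

## 4 Matrix Games with Function Approximation

A log-linear policy has logits $\Phi^\top\vartheta$, where $\Phi\in\mathbb R^{d\times n}$ has full row rank and $d<n$. We consider two settings.

**(a)** The matrix $Q$ is arbitrary, and both players use $\Phi=[M\,|\,0]$ with $M$ invertible. This is the setting of PZO. They show that the regularized in-class equilibrium is that of the tabular game with matrix $\Psi Q\Psi$, where $\Psi$ replaces the last $n-d$ coordinates by their average.

**(b)** The players' features $\Phi_1,\Phi_2$ are arbitrary, and $Q=\Phi_1^\top R\,\Phi_2$ for some $R$.

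**Corollary 4.1.** *Let $0<\tau\le 1$ and assume exact first-order feedback. Run Algorithm 1 on $\Psi Q\Psi$ in setting (a), or on $Q$ in setting (b), with $k=\min\{d+1,\lceil\tau^{-2/3}\rceil\}$ and $\Lambda$ as in Theorem 3.4. Then all played policies are log-linear. Their $d$-dimensional parameters converge to those of the regularized in-class equilibrium, with an error bound that halves every $O(k\log^8(n/\tau))$ rounds.*

## 5 Concluding Remarks

Independent and symmetric learners can match the optimal centralized exponent in zero-sum matrix games while keeping last-iterate parameter convergence. The gain is in rounds of interaction, and it has costs. Each player stores a phase of gradients and solves a convex program in every round, which we assume is done exactly. The factor $\log^8(n/\tau)$ is not optimized, so the improvement over optimistic NPG is asymptotic. Our guarantees concern self-play and include no regret bound against other opponents. The proof also uses the zero-sum structure, and we leave open whether independent learners can be accelerated in general monotone games.

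## References

- Cai, Y., Luo, H., Wei, C.-Y. and Zheng, W. (2025). From average-iterate to last-iterate convergence in games: A reduction and its applications. *NeurIPS*.
- Cen, S., Chi, Y., Du, S. S. and Xiao, L. (2023). Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR*. arXiv:2210.01050.
- Cen, S., Wei, Y. and Chi, Y. (2021). Fast policy extragradient methods for competitive games with entropy regularization. arXiv:2105.15186.
- Daskalakis, C., Deckelbaum, A. and Kim, A. (2011). Near-optimal no-regret algorithms for zero-sum games. *SODA*.
- Fudenberg, D. and Levine, D. K. (1995). Consistency and cautious fictitious play. *J. Econ. Dyn. Control* 19.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.
- Jézéquel, R., Ostrovskii, D. and Gaillard, P. (2022). Efficient and near-optimal online portfolio selection. arXiv preprint.
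- Kakade, S. (2002). A natural policy gradient. *NeurIPS* 14.
- Karmarkar, I., O'Carroll, L. and Sidford, A. (2025). Solving zero-sum games with fewer matrix-vector products. *FOCS*.
- Karmarkar, I., O'Carroll, L. and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv preprint.
- Kornowski, G. and Shamir, O. (2025). The oracle complexity of simplex-based matrix games. *COLT*; revised arXiv version.
- Lemaréchal, C., Nemirovskii, A. and Nesterov, Y. (1995). New variants of bundle methods. *Math. Program.* 69.
- Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O. and Dvinskikh, D. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- McMahan, H. B., Gordon, G. and Blum, A. (2003). Planning in the presence of cost functions controlled by an adversary. *ICML*.
- Orabona, F. (2026). Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773.
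- Ota, K., Osa, T., Omura, M. and Harada, T. (2026). Revisiting regularized policy optimization for stable and efficient reinforcement learning in two-player games. arXiv:2602.10894.
- Pattathil, S., Zhang, K. and Ozdaglar, A. (2022). Symmetric (optimistic) natural policy gradient for multi-agent learning with parameter convergence. arXiv:2210.12812.
- Rakhlin, A. and Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.
- Sokota, S. et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.
- Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73.
- Warmuth, M., Glocer, K. and Vishwanathan, S. V. N. (2008). Entropy regularized LPBoost. *ALT*.

## Appendix A: Missing Proofs in §2

**Proof of Lemma 2.1.** We have $\|q-Q\bar h\|_\infty\le\xi$ and, by concavity of entropy, $b\le\tau\mathcal H(\bar h)+\xi$. Hence
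$$\mathrm{LB}_\sigma(q,b)\le\mathrm{LB}_\tau(q,b)\le\min f_\tau(\cdot,\bar h)+2\xi .$$
Adding the same inequality for player 2 proves the first claim. By (1),
$$\mathrm{Gap}_\tau(\bar g,\bar h)\ge f_\tau(\bar g,h^\star)-f_\tau(g^\star,\bar h)=\tau\mathrm{KL}(\bar g\|g^\star)+\tau\mathrm{KL}(\bar h\|h^\star).$$
Pinsker's inequality gives the second claim. ∎

## Appendix B: Missing Details and Proofs in §3

Besides Pinsker's inequality, we use the standard bounds
$$\|\sqrt g-\sqrt{\tilde g}\|^2\le\mathrm{KL}(g\|\tilde g),\qquad \sum_a\frac{(g(a)-\tilde g(a))^2}{\max\{g(a),\tilde g(a)\}}\le2\,\mathrm{KL}(g\|\tilde g).\tag{3}$$
The second follows from Taylor's theorem applied to $x\log x$.

### B.1 Proof of Lemma 3.1

The matrix in (2) has rank at most $\operatorname{rank}Q$. Its squared Frobenius norm is $\sum_{a,c}g(a)Q_{ac}^2h(c)\le1$. Its nuclear norm is at most $\|Q\|$, because both diagonal factors have Frobenius norm one. Its $(k+1)$-st singular value is therefore at most $\min\{k^{-1/2},\|Q\|/k\}$, and the three bounds follow. ∎

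### B.2 Proof of Lemma 3.2

Given points $y,y^+$ with midpoint $\bar y$, call $V(y)+V(y^+)-2V(\bar y)$ the *defect* of a function $V$. We first prove a quantitative form of convexity of the volumetric barrier.

**Lemma B.1.** *Let $N(y)=N_0+\sum_{s\in S}e_se_s^\top/y_s^2$, where $N_0\succ0$ and $S$ is a set of coordinates. Suppose $y_s,y_s^+>0$ for $s\in S$, and let $\chi$ be the defect of $\log\det N$. Then $\chi\ge0$ and $N(y^+)\preceq2e^{3\chi/2}N(\bar y)$.*

*Proof.* The power mean $\mathsf m(a,b)=\big((a^{-1/2}+b^{-1/2})/2\big)^{-2}$ is concave and homogeneous, hence superadditive. Since $\bar y_s^{-2}=\mathsf m\big(y_s^{-2},(y_s^+)^{-2}\big)$, every vector $v$ satisfies
$$v^\top N(\bar y)v\le\mathsf m\big(v^\top N(y)v,\ v^\top N(y^+)v\big).$$
This inequality and both conclusions are invariant under congruence. We may therefore take $N(y)=I$ and $N(y^+)=\operatorname{diag}(e^{4r_i})$. Hadamard's inequality gives
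$$\det N(\bar y)\le\prod_i\mathsf m(1,e^{4r_i})=\prod_i\frac{e^{2r_i}}{\cosh^2r_i}.$$
Hence $\chi\ge4\sum_i\log\cosh r_i\ge0$.

Let $\bar N=(N(y)+N(y^+))/2$. Using $\cosh2r\le\cosh^4r$, we get
$$\log\det\bar N-\log\det N(\bar y)=\frac\chi2+\sum_i\log\cosh2r_i\le\frac{3\chi}2 .$$
Convexity of $x^{-2}$ gives $N(\bar y)\preceq\bar N$. So all eigenvalues of $N(\bar y)^{-1}\bar N$ are at least one, and each is at most their product, which is at most $e^{3\chi/2}$. Finally, $N(y^+)\preceq2\bar N$. ∎

We now prove Lemma 3.2. The determinant term of $B_t$ equals $\log\det\Sigma_t+\log\det(\Sigma_t^{-1}+\operatorname{diag}(y)^{-2})$. It is nonnegative and decreasing, and it is convex by Lemma B.1 and continuity. The remaining terms are positive, strictly convex and decreasing, and they blow up at zero slack.

Hence $J_t$ is strictly convex with compact sublevel sets. Its minimizer has $g_t>0$, because entropy has infinite slope at the boundary of $\Delta$. Stationarity in $\ell$ gives $\sum_s\lambda_{t,s}=1$. Stationarity in $g$ says that $\sigma\log g_t+\sum_s\lambda_{t,s}q_s$ is a constant vector. ∎

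### B.3 Analysis of one phase

Fix a phase. Define
$$P_0=\mathrm{LB}_\sigma(q_0,b_0),\qquad P_t=\min J_t,\qquad R_t=\mathrm{LB}_\sigma\Big(\sum_{s<t}\lambda_{t,s}(q_s,b_s)\Big)\qquad(1\le t\le T).$$

**Proposition B.2.** *Suppose $\xi\le\delta/32$, $d_\sigma(Q)\le k\le n$, $\Lambda\ge C_0\log(n/\sigma)$ and $P_0+P_0'\ge-\delta$. Then $R_t+R_t'\ge-5\delta/4$ for all $1\le t\le T$, and $R_T+R_T'\ge-\delta/2$.*

We assume these hypotheses throughout this subsection. Every statement about player 1 has a counterpart for player 2, with $h_0=\operatorname{softmax}(-q_0'/\sigma)$.

Put $\zeta=\delta/16$ and $M=TD$. Note that $\sigma\le1$, $\delta\le4$ and $\delta\le D\le32\log n$. Since $(\sigma-\tau)\log n\le\delta/32$, the records satisfy
$$\|q_s-Qh_s\|_\infty\le\zeta,\qquad|b_s-\sigma\mathcal H(h_s)|\le\zeta\qquad(1\le s\le T).\tag{4}$$
The summary is a convex combination of earlier records. So for some $\bar h\in\Delta$ (and some $\bar g$ for player 2),
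$$\|q_0-Q\bar h\|_\infty\le\zeta,\qquad b_0\le\sigma\mathcal H(\bar h)+\zeta.\tag{5}$$

Let $K=\log(nT/\sigma)$. Then $K\le2\log(n/\sigma)+8\log\Lambda$. A large enough universal $C_0$ therefore makes $K/\Lambda$ smaller than any prescribed constant, and also ensures $\Lambda\ge144$.

Let $\Sigma_{t,r}$ denote $\Sigma_t$ with $w_t$ replaced by $w_r$. Put
$$\Gamma_{t,r}=\log\det(\Lambda^3\Sigma_{t,r}/\delta^2),\qquad\Gamma_t=\Gamma_{t,t}.$$
These numbers are nonnegative and nondecreasing in $r$. They are also nondecreasing in $t$, because Schur complements of a matrix $\succeq I$ are at least one.

**Lemma B.3.** *For $0\le r<s\le T$, we have $\sigma\mathrm{KL}(g_s\|g_r)\le P_s-P_r$. The slack $y_0$ at $(g_s,\ell_s)$ is at most $P_s-P_0$.*

*Proof.* By (1), $J_s(g,\ell)=P_0+y_0+\sigma\mathrm{KL}(g\|g_0)+\alpha B_s(y)$. This proves the case $r=0$ and the bound on $y_0$.

Let $r\ge1$. The determinant in $B_t$ is monotone in both $\Sigma_t$ and $\operatorname{diag}(y)^{-2}$. Deleting a record amounts to setting its entry of $\operatorname{diag}(y)^{-2}$ to zero. Thus $J_s\ge J_r$ on the domain of $J_s$. Since $J_r+\sigma\mathcal H$ is convex, first-order optimality gives $J_r(g,\ell)\ge P_r+\sigma\mathrm{KL}(g\|g_r)$. Evaluate this at $(g_s,\ell_s)$. ∎

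**Lemma B.4 (The barrier stays small).** *For both players and all $1\le t\le T$,*
$$\Sigma_t\preceq M^2I,\qquad\Gamma_t\le T/\Lambda^2,\qquad\alpha B_t(\zeta\mathbf 1)\le\zeta,\qquad P_t-P_0\le2\delta .$$

*Proof.* We use induction on $t$ for both players together. Assume $P_{t-1}-P_0\le2\delta$ and $P'_{t-1}-P'_0\le2\delta$, which is trivial for $t=1$.

*Step 1: movement of the policies.* Let $L=\lceil\log_2T\rceil$. Connect each index $s<t$ to $0$ by clearing its binary digits, lowest first. A link at level $i<L$ has the form $(r,r+2^i)$, where $2^{i+1}$ divides $r$. There are at most $T/2^i$ links at level $i$, and each is used by at most $2^i$ indices. They span disjoint intervals, so by Lemma B.3 their KL divergences sum to at most $2D$ for either player.

Telescope $\sqrt{g_s}$ along these links. At each level, bound the entrywise maximum over links by the root of the sum of squares. By (3), this gives $\|\sqrt{w_t}\|\le1+L\sqrt{2D}$. Therefore
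$$\|w_t\|_1,\ \|w_t'\|_1\ \le\ \omega:=(1+L\sqrt{2D})^2=O(K^3).$$

Put $W=\operatorname{diag}(w_t)$ and $W'=\operatorname{diag}(w_t')$. Let $X$ have columns $W'^{-1/2}(h_s-h_0)$ for $0\le s<t$. Telescoping writes $X$ as a sum of rank-one matrices, one for each link. By (3), a link at level $i$ contributes nuclear norm at most $2^{i/2}\sqrt{2\mathrm{KL}(h_{r+2^i}\|h_r)}$. Applying Cauchy–Schwarz at each level gives
$$\|X\|_*\le2L\sqrt{TD}.$$

*Step 2: the norm of $\Sigma_t$.* Apply (1) to player 1's summary at $\bar g$ and to player 2's summary at $\bar h$. Adding the two identities and using (5) gives
$$\sigma\mathrm{KL}(\bar g\|g_0)+\sigma\mathrm{KL}(\bar h\|h_0)\le4\zeta-P_0-P_0'\le2\delta .$$
Also $\mathrm{KL}(h_s\|h_0)\le2D$ for $s<t$. By Pinsker's inequality, $\|q_s-q_0\|_\infty\le4\sqrt D+2\zeta\le5\sqrt D$. Since $\|w_t\|_1\le T$,
$$\operatorname{tr}\Sigma_t\le25TD^2+2T\delta^2\le27TD^2\le M^2 .$$

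*Step 3: the determinant.* Write $\Lambda^3\Sigma_t/\delta^2=I+Z^\top Z$, where
$$Z=\begin{bmatrix}\gamma W^{1/2}A_t\\ \Lambda^{3/2}\mathbf 1^\top\end{bmatrix},\qquad\gamma=\frac\Lambda\delta\sqrt{\frac DT}.$$
Column $0$ of $A_t$ is zero. Column $s\ge1$ equals $Q(h_s-h_0)+Q(h_0-\bar h)$, up to an entrywise error of $2\zeta$. Hence
$$W^{1/2}A_t=(W^{1/2}QW'^{1/2})X+(\text{a matrix of rank at most }1)+W^{1/2}E,\qquad|E_{as}|\le2\zeta .$$
Apply (2) at temperature $\sigma$ to the normalizations of $w_t$ and $w_t'$. It shows that $W^{1/2}QW'^{1/2}$ is a matrix of rank at most $k$ plus one of spectral norm at most $\sigma k\omega$. Using $\sigma D=\delta$, we obtain $Z=Z_0+Z_1+Z_2$ with $\operatorname{rank}Z_0\le k+2$ and
$$\|Z_1\|_*\le\gamma\sigma k\omega\|X\|_*\le2Lk\omega\Lambda,\qquad\|Z_2\|_F^2\le4\gamma^2\omega T\zeta^2\le\Lambda^2D\omega .$$

Now $\Gamma_t=\sum_i\log(1+\mathrm{sv}_i(Z)^2)$. By Step 2, each of the first $k+2$ terms is at most $\log(\Lambda^3T^2/\sigma^2)=O(K)$. By Weyl's inequalities, the singular values of $Z$ with indices $k+2i+1$ and $k+2i+2$ are at most $\mathrm{sv}_i(Z_1)+\mathrm{sv}_i(Z_2)$, for every $i\ge1$. For $a,b\ge0$, we have
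$$\log(1+(a+b)^2)\le\log(1+2a^2)+2b^2\le\sqrt2\,a+2b^2.$$
Consequently
$$\Gamma_t\le O(kK)+2\sqrt2\,\|Z_1\|_*+4\|Z_2\|_F^2=O(kK^4\Lambda^2)=O\big((K/\Lambda)^4\big)\frac T{\Lambda^2},$$
which is at most $T/\Lambda^2$.

Next, $I+\Sigma_t/\zeta^2\preceq(1+256\Lambda^{-3})\,\Lambda^3\Sigma_t/\delta^2$. Therefore
$$B_t(\zeta\mathbf 1)\le\Gamma_t+\frac T{\Lambda^3}\Big(256+\log\big(1+16T/\sigma\big)\Big)=O(K/\Lambda)\frac T{\Lambda^2}.$$
It follows that $\alpha B_t(\zeta\mathbf 1)=O(K/\Lambda)\,\delta\le\zeta$.

*Step 4: the value of $P_t$.* Let $(g^\circ,h^\circ)$ be the saddle point of $f_\sigma$, with value $v$. By (4) and (5), all slacks at $\big(g^\circ,\ v+\sigma\mathcal H(g^\circ)+3\zeta\big)$ are at least $\zeta$. Evaluating $J_t$ there gives $P_t\le v+4\zeta$. Evaluating the minimand in $P_0'$ at $h^\circ$ gives $P_0'\le-v+2\zeta$, so $P_0\ge v-\delta-2\zeta$. Hence $P_t-P_0\le\delta+6\zeta\le2\delta$. The argument for player 2 is identical. ∎

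We say that round $t\le T-2$ *cuts* player 1 if $\ell_t\le\langle q_t,g_t\rangle+b_t$. We call it *stable* for player 1 if $\Sigma_{t+1,t+2}\preceq2\Sigma_{t+1,t}$.

**Lemma B.5 (Progress).** *If round $t$ cuts a player and is stable for that player, then $P_{t+1}-P_t\ge\alpha/\Lambda^2=2\delta/T$.*

*Proof.* Suppose $P_{t+1}-P_t<\alpha/\Lambda^2$. Let $x=(g_t,\ell_t)$ and $x^+=(g_{t+1},\ell_{t+1})$. Let $y$ and $y^+$ be their slacks for records $0,\dots,t$, and put $u=y^+-y$. Define
$$\Sigma=\Sigma_{t+1,t},\qquad N(y)=\Sigma^{-1}+\sum_{s<t}e_se_s^\top/y_s^2 .$$
The determinant term of $B_t$ equals $\log\det(\Sigma N(y))$. By $\Sigma_{t+1}\succeq\Sigma$ and the matrix determinant lemma,
$$P_{t+1}\ge J_t(x^+)+\alpha\log\Big(1+\frac{e_t^\top N(y^+)^{-1}e_t}{(y_t^+)^2}\Big).$$
The cut means $y_t\le0$. So $0<y_t^+\le u_t\le\big(e_t^\top N(y^+)^{-1}e_t\big)^{1/2}\|u\|_{N(y^+)}$, and
$$P_{t+1}\ge J_t(x^+)+\alpha\log\big(1+\|u\|_{N(y^+)}^{-2}\big).\tag{6}$$
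It remains to bound $\|u\|_{N(y^+)}$.

We have $u=u_0\mathbf 1-A_{t+1}^\top(g_{t+1}-g_t)$, and $|u_0|\le2\delta$ by Lemmas B.3 and B.4. Whenever $\tilde\Sigma\succ0$, $\tilde\Sigma\succeq CC^\top$ and $u=Cz$, we have $\|u\|_{\tilde\Sigma^{-1}}\le\|z\|$. Apply this with $\tilde\Sigma=\Sigma_{t+1,t+2}$, noting that $w_{t+2}\ge\max\{g_t,g_{t+1}\}$. Stability, (3) and Lemma B.3 then give
$$\|u\|_{\Sigma^{-1}}^2\le2\Big(\frac{u_0^2}{\delta^2}+\frac{2\Lambda T}D\,\mathrm{KL}(g_{t+1}\|g_t)\Big)\le2(4+4\Lambda)\le10\Lambda.\tag{7}$$

Because $x$ minimizes $J_t$, the defect of $J_t$ between $x$ and $x^+$ is at most $J_t(x^+)-P_t<\alpha/\Lambda^2$. Each summand of $J_t$ has nonnegative defect. So $\log\det N$ has defect $\chi<\Lambda^{-2}$, and the defects of the functions $\log(1+M/y_s)$, $s<t$, sum to less than $\Lambda$. The $s$-th of these defects is
$$-\log\Big(1-\frac{u_s^2}{4\bar y_s^2}\Big)+\log\Big(1-\frac{u_s^2}{4(\bar y_s+M)^2}\Big)\ge\frac{u_s^2}4\Big(\frac1{\bar y_s^2}-\frac1{M^2}\Big),$$
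since $-\log(1-z)$ has derivative at least one on $[0,1)$. Using $\Sigma\preceq\Sigma_{t+1}\preceq M^2I$ and (7), we get
$$\|u\|_{N(\bar y)}^2\le\|u\|_{\Sigma^{-1}}^2+4\Lambda+\|u\|^2/M^2\le24\Lambda .$$
Lemma B.1 now gives $\|u\|_{N(y^+)}^2\le72\Lambda$. By (6) and $J_t(x^+)\ge P_t$,
$$P_{t+1}-P_t\ge\frac{\alpha}{144\Lambda}\ge\frac\alpha{\Lambda^2},$$
a contradiction. ∎

**Proof of Proposition B.2.** We first show that
$$P_T+P_T'\ge-4\zeta.\tag{8}$$
Suppose some round $t\le T-2$ cuts neither player. Then $B_t\ge0$ and (4) give
$$P_t+P_t'\ge\langle q_t,g_t\rangle+b_t-\sigma\mathcal H(g_t)+\langle q_t',h_t\rangle+b_t'-\sigma\mathcal H(h_t)\ge-4\zeta .$$
Since $P_t$ and $P'_t$ are nondecreasing, (8) follows.

Otherwise, every round $t\le T-2$ cuts some player. If round $t$ is unstable for a player, then
$$\Gamma_{t+2}-\Gamma_t\ge\Gamma_{t+1,t+2}-\Gamma_{t+1,t}\ge\log2 .$$
Each player therefore has at most $2\Gamma_T/\log2\le3T/\Lambda^2$ unstable rounds, and at least $T/2$ rounds are stable for both. By Lemma B.5, each of these raises $P_t+P_t'$ by at least $2\delta/T$. Hence $P_T+P_T'\ge-\delta+\delta=0$, and (8) holds again.

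Finally, let $y$ be the slacks at $(g_t,\ell_t)$. By Lemma 3.2 and (1),
$$R_t=\ell_t-\langle\lambda_t,y\rangle-\sigma\mathcal H(g_t)=P_t-\alpha B_t(y)-\langle\lambda_t,y\rangle .$$
Convexity gives $\alpha B_t(\zeta\mathbf 1)\ge\alpha B_t(y)+\langle\lambda_t,y\rangle-\zeta$. With Lemma B.4, this yields $R_t\ge P_t-2\zeta$. Thus $R_t+R_t'\ge-\delta-4\zeta=-5\delta/4$ for every $t$. By (8), $R_T+R_T'\ge-8\zeta=-\delta/2$. ∎

### B.4 Proof of Theorem 3.4

Since $\sigma\ge\tau$, the conditions on $k$ and $\Lambda$ in Proposition B.2 hold in every phase. We check the condition $P_0+P_0'\ge-\delta$ by induction on the phase.

In phase $0$, the summary is a record of the uniform policy. So $P_0,P_0'\ge-1-2\zeta=-3/2$, while $\delta=4$. At the end of a phase, $R_T+R_T'\ge-\delta/2$. In the next phase $\delta$ is halved and $\sigma$ does not increase. Lowering $\sigma$ can only raise $\mathrm{LB}_\sigma$, so the condition persists.

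Consider a phase with $\sigma=\tau$. Let $\bar g_t,\bar h_t$ be the averages associated with $\lambda'_t,\lambda_t$, after expanding the summaries into earlier records. By Proposition B.2 and Lemma 2.1, their gap is at most $2\delta$, and
$$\|\bar g_t-g^\star\|_1^2+\|\bar h_t-h^\star\|_1^2\le4\delta/\tau .$$
We have $\tau\|\theta_t-\theta^\star\|_\infty\le\|\bar h_t-h^\star\|_1+\xi$, and likewise for $\nu_t$. The sum of squared parameter errors is thus at most
$$(8\delta/\tau+4\xi^2)/\tau^2\le9\delta/\tau^3=36\,\tau^{-3}2^{-j}.$$

In a phase with $\sigma>\tau$, we have $\delta>22\tau$, and each parameter error is at most $(2+\xi)/\tau$. The same bound follows. ∎

### B.5 Proofs of Proposition 3.5 and Corollary 3.6

Number the rounds of Algorithm 1 consecutively across phases. The initial policies are uniform, so their entropies are known. After each later round $t$, player 1 plays
$$(1-a)g_t+a\,g_{t-1},\qquad a=\mathcal H(g_t)/\log n,$$
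and player 2 does the same. Player 1 then observes $(1-a')q_t+a'q_{t-1}$, where $a'=\mathcal H(h_t)/\log n$.

If $q_t\ne q_{t-1}$, this observation determines $a'$ and hence $b_t$. Suppose instead that $q_t=q_{t-1}$. Every $\nu_t$ lies in the range of $Q^\top$, so $\nu_t-\nu_{t-1}=Q^\top z$ for some $z$. Then
$$\mathrm{KL}(h_t\|h_{t-1})+\mathrm{KL}(h_{t-1}\|h_t)=\langle\nu_t-\nu_{t-1},h_t-h_{t-1}\rangle=\langle z,q_t-q_{t-1}\rangle=0.$$
Hence $h_t=h_{t-1}$ and $b_t=b_{t-1}$. In both cases player 1 obtains its record, and so does player 2.

The inserted policy has parameter $\tilde\theta=\theta_t+\log(1-a+a\,g_{t-1}/g_t)$, with operations taken entrywise. It satisfies
$$\|\tilde\theta-\theta_t\|_\infty\le\|\log(g_{t-1}/g_t)\|_\infty\le2\|\theta_t-\theta_{t-1}\|_\infty .$$
Together with Theorem 3.4, this proves Proposition 3.5.

By Pinsker's inequality, softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Also $\mathrm{Gap}_0(g^\star,h^\star)\le2\tau\log n$. With $\tau=\epsilon/(4\log n)$, any played pair therefore has
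$$\mathrm{Gap}_0\le\epsilon/2+\|\theta-\theta^\star\|_\infty+\|\nu-\nu^\star\|_\infty .$$
After $O(\log(2/(\tau\epsilon)))$ phases, the right side stays below $\epsilon$. This proves Corollary 3.6. ∎

### B.6 Proof of Theorem 3.7

*First stage.* Run Algorithm 1 with $\tau=0$, $b_t=0$ and $\Lambda=\lceil C_0\log(n/\sigma_0)\rceil$, through all phases with $\delta>\epsilon/2$. This takes $m=O(k\log^9(n/\epsilon))$ rounds. In these phases $\sigma\ge\sigma_0$ and $\xi\le\delta/32$, so the induction in §B.4 applies. By Lemma 2.1, some mixtures $\bar g,\bar h$ of the played policies satisfy
$$\mathrm{Gap}_0(\bar g,\bar h)\le\epsilon/2+2\xi .$$
The weights of $\bar g$ were computed by player 2, so player 1 must still find a comparably good mixture.

*Second stage.* Let $U$ have player 1's $m$ policies as columns. On the simplex in $\mathbb R^m$, define $\varphi(p)=\max_c[Q^\top Up]_c$. Define $U'$ and $\varphi'$ for player 2 symmetrically, so that $\mathrm{Gap}_0(Up,U'p')=\varphi(p)+\varphi'(p')$. Then $\min\varphi+\min\varphi'\le\epsilon/2+2\xi$.

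Step $i$ takes two rounds. In the first, the players play trial mixtures $Up_i$ and $U'p_i'$. In the second, each plays the pure action with the smallest entry in the gradient it has just observed. Let $q$ be player 1's gradient in the second round, and put $L_i(p)=\langle q,Up\rangle$. The opponent's action is a $2\xi$-best response, so
$$L_i\le\varphi+\xi\ \text{ everywhere},\qquad L_i(p_i)\ge\varphi(p_i)-3\xi .$$

Player 1 runs the center-of-gravity method. It takes $p_i$ to be the centroid of the remaining part of the simplex, and then discards $\{p:L_i(p)\ge L_i(p_i)\}$. If nothing remains, it repeats its last trial. Every halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960), so the remaining volume decreases geometrically.

Shrink the simplex by the factor $\epsilon/16$ toward a minimizer of $\varphi$. On this copy, $\varphi\le\min\varphi+\epsilon/8$. By comparing volumes, within $O(m\log(16/\epsilon))$ steps some step $i$ discards a point $p$ of the copy. For that step,
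$$L_i(p_i)\le L_i(p)\le\min\varphi+\epsilon/8+\xi .$$
Player 1 outputs the trial with the smallest value $L_i(p_i)$, which thus has $\varphi\le\min\varphi+\epsilon/8+4\xi$. Player 2 does the same simultaneously. The resulting gap is at most $3\epsilon/4+10\xi\le\epsilon$, and the total number of rounds is $O(k\log^{10}(n/\epsilon))$. ∎

## Appendix C: Missing Proofs in §4

**Proof of Corollary 4.1.** In setting (a), the matrix $\Psi Q\Psi$ has entries in $[-1,1]$ and rank at most $d+1$. All logit vectors of Algorithm 1 lie in the range of $\Psi$, so their last $n-d$ entries are equal. Subtracting that common value leaves the policy unchanged and gives a vector of the form $\Phi^\top\vartheta$. For such policies $\Psi h=h$, so player 1 computes the required gradient $\Psi Q\Psi h=\Psi(Qh)$ from its own feedback. The same holds for player 2.

In setting (b), $\operatorname{rank}Q\le d$. Each $\theta_t$ lies in the range of $Q$, and hence in that of $\Phi_1^\top$. Likewise, each $\nu_t$ lies in the range of $\Phi_2^\top$. The same is true of $\theta^\star$ and $\nu^\star$, so the tabular equilibrium is in-class.

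In both settings, the $d$-dimensional parameter is a fixed linear image of the logit vector. The claim follows from Lemma 3.1 and Theorem 3.4. ∎
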